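# The Replica Formula for Gaussian Linear Regression Holds for Every Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

How many Gaussian measurements are needed to learn a vector drawn from a given prior? For general priors, the known upper and lower bounds differ by a factor of order log(1+SNR) and by unspecified constants. The replica formula of statistical physics predicts an exact answer, but it has been proved only for priors with special structure. In this paper, we prove a finite sample version of this formula for every prior with a finite second moment. It determines both the optimal prediction error and the required sample size up to factors $1\pm\eta$, in terms of a Gaussian denoising problem. The guarantee does not depend on the dimension, and it holds once the sample size exceeds a polynomial in $1/\eta$ and log SNR. As consequences, we obtain the minimum mean squared error for all stationary ergodic signals and the all-or-nothing transition for all sublinear sparsity levels.

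## 1. Introduction

This article studies how accurately a vector $\beta\in\mathbb R^p$ can be learned from samples
$$y_i=x_i^T\beta+\sigma w_i,\qquad x_i\sim\mathcal N(0,I_p),\quad w_i\sim\mathcal N(0,1),\quad \beta\sim\mu,$$
where $\beta$ and all the $x_i,w_i$ are independent. The noise level $\sigma>0$ and the prior $\mu$ are known. Our only assumption on $\mu$ is that $\mathrm{SNR}=\mathbb E\|\beta\|^2/\sigma^2$ is finite. For example, $\mu$ can be the output distribution of a trained generative model. An estimate $b$ is judged by its prediction error on a new sample,
$$R(b)=\sigma^2+\|b-\beta\|^2 .$$
A Gaussian design with any known covariance reduces to this setting by whitening.

Jalal et al. (2021) asked for a characterization of the number of measurements required by an arbitrary prior. Let $\mathrm{Cov}$ be the number of balls of radius $\epsilon$ needed to cover most of $\mu$. They showed that $O(\log \mathrm{Cov})$ measurements give error $O(\epsilon+\sigma)$. They also showed that error at most a constant times $\epsilon$ requires order $\log\mathrm{Cov}/\log(1+r^2/\sigma^2)$ measurements, where $r$ is the radius of the support. Adcock & Huang (2025) extended the upper bound to more general measurement models.

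Exact answers are available for special priors. Tanaka (2002) and Guo & Verdú (2005) used the replica method to predict the mutual information and the minimum mean squared error (MMSE) when $\beta$ has i.i.d. entries and $n$ is proportional to $p$. Proofs were given by Reeves & Pfister (2019) and Barbier et al. (2019; 2020). Later proofs cover networks with random weights (Gabrié et al., 2018; Chen & Xia, 2021), certain ranges of sublinear sparsity (Reeves et al., 2019; Luneau et al., 2020) and rotationally invariant matrices (Xu et al., 2025). Formulas for other dependent priors, including hidden Markov models, have been proposed on heuristic grounds (Reeves, 2017; Truong, 2023). Each existing proof uses the structure of its prior. To the best of our knowledge, no exact result is available for an arbitrary prior.

### 1.1 Contributions of this paper

We answer the question of Jalal et al. for Gaussian measurements with sharp constants. We define an effective noise level $\tau_n^2$ using only the problem of denoising $\beta$ in white Gaussian noise. With $(1+\eta)n$ samples, prediction error $(1+\eta)\tau_n^2$ is achievable. With $(1-\eta)n$ samples, every estimator has prediction error at least $(1-\eta)\tau_n^2$. Both statements hold with high probability, for every prior and in every dimension. We also prove the corresponding formula for the information in the samples, and a minimax version for arbitrary bounded sets.

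The proof builds on three known ideas. Reeves & Pfister (2019) related the information in one new sample to the current MMSE. Interpolation methods exchange samples for a Gaussian channel (Guerra & Toninelli, 2002; Korada & Macris, 2010; Barbier & Macris, 2019). The Hamilton–Jacobi approach to inference (Mourrat, 2021) treats this exchange as a differential equation, and viscosity solution arguments examine such equations only at extrema. Our new ingredient is an estimator, called posterior pursuit, which converts a small amount of information into a small error for any prior. It allows us to interpolate separately on each realization, without proving concentration of the free energy or of the overlap.

Section 2 introduces the denoising problem, and Section 3 develops posterior pursuit. Section 4 states the main results. The proofs are collected in Section 6.

### 1.2 Notations used

$\|\cdot\|$ is the Euclidean norm, $\phi$ is the standard Gaussian density in the relevant dimension, and $\log$ is the natural logarithm. $C$ denotes an absolute constant that may change between occurrences. We write $\psi(u)=u-1-\log u\ge 0$. The symbols $o_P$ and $O_P$ denote orders in probability. Estimators may use independent randomness.

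## 2. Information densities and the denoising problem

Let $B$ be a standard Brownian motion in $\mathbb R^p$, independent of everything else, and put $z_s=s\beta+B_s$. Observing this process up to time $s$ is equivalent to observing $\beta$ in white noise of variance $1/s$. The estimators in our main results never see $z$.

Let $\mathcal F_{k,s}$ be generated by the first $k$ samples and by $(z_u)_{u\le s}$. The posterior given $\mathcal F_{k,s}$ is
$$\mu_{k,s}(db)\propto\exp\Big(-\frac1{2\sigma^2}\sum_{i\le k}(y_i-x_i^Tb)^2+b^Tz_s-\frac s2\|b\|^2\Big)\mu(db).$$
The *information density* is the random variable $\imath(k,s)=\log\frac{d\mu_{k,s}}{d\mu}(\beta)$. Its expectation is the mutual information between $\beta$ and the observations.

**Definition 1:-** The *potential* at sample size $n$ is the random function
$$s\mapsto \imath(0,s)+\frac n2\,\psi\Big(\frac{s\sigma^2}{n}\Big),\qquad s>0. \tag{1}$$
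Let $\Phi_n$ be its minimum and $s_n$ its smallest minimizer. The *effective noise level* is $\tau_n^2=n/s_n$.

The minimum exists because $\imath(0,\cdot)$ is continuous and, by Lemma 1a below, bounded from below. Note that (1) does not involve the design.

Replacing $(\beta,s)$ by $(\beta/\sigma,\sigma^2s)$ reduces everything to $\sigma=1$. **We take $\sigma=1$ in the rest of Sections 2 and 3 and in Appendices A–D.** Let $D_s=\mathbb E[\beta\mid\mathcal F_{0,s}]$ be the optimal denoiser. The following estimates come from standard changes of measure.

**Lemma 1.** *Fix $L,h,\rho>0$, $0<\eta\le1$, $c\in\mathbb R^p$ and an integer $m\geq 1$. For every prior, each of the following statements fails with probability at most $3e^{-L}$.*

*a). $\imath(m,0)\ge-L$, and $\imath(0,s)\ge -L$ for all $s$.*

*b). $\imath(0,h)\le(1+\eta)\frac h2\|\beta-c\|^2+2L/\eta$.*

*c). If $m\ge L/\eta^2$ and $R(c)\le\rho$, then $\imath(m,0)\le\frac m2\log\rho+4\eta m$.*

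*d). $\imath(0,s)\ge\frac{1-\eta}2\int_0^s\|\beta-D_u\|^2du-L/\eta$ for all $s$.*

**Remark 1.** Given $\mathcal F_{k,s}$, the later samples and the later increments of $z$ form a copy of the model with prior $\mu_{k,s}$. The information density of this copy is $\imath(k+m,s+h)-\imath(k,s)$. Hence a statement that holds for every prior also holds for these increments. We call this applying the statement *at* $(k,s)$. The centre $c$ may then depend on $\mathcal F_{k,s}$ and on independent randomness.

## 3. Posterior pursuit

Lemma 1b and 1c say that new observations carry little information when an accurate estimate is already available. Lemma 1d is a converse for the denoising problem. This section provides the converse for regression samples.

---

**Algorithm 1: Posterior pursuit**

**Input:** A prior, integers $J$ and $q$, and $2m$ samples, where $m=Jq$.

**Step 1:** Split the first $m$ samples into $J$ blocks of size $q$.

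**Step 2:** For $j=1,\dots,J$, draw $b_j$ from the posterior given the first $j$ blocks. Set $V_j=\mathrm{span}(b_1,\dots,b_j)$.

**Output:** The least squares estimate $\hat\beta$ over $V_J$, computed from the last $m$ samples.

---

### 3.1 Behaviour of the residual ratios

Let $\pi_j$ be the orthogonal projection of $\beta$ onto $V_j$, with $\pi_0=0$. Put
$$\rho_j=R(\pi_j),\qquad \lambda_j=\log(\rho_{j-1}/\rho_j)\ge0 .$$
The subspaces are nested, as in orthogonal matching pursuit (Pati et al., 1993), where the ratio of consecutive residuals was used as a scale free statistic by Kallummil & Kalyani (2018).

We show that block $j$ carries at least $\frac12\log\rho_j-2\sqrt{\lambda_j}$ nats per sample, up to a small error. Thus a block can be uninformative only if the residual is already small or the next posterior draw reduces it appreciably. The second possibility is rare, because $\sum_j\lambda_j\le\log R(0)$. This gives the following theorem.

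**Theorem 1.** *Let $L\ge1$, $0<\eta\le1/4$, $J=\lceil L/\eta^2\rceil$ and $q\ge J$. For every prior, with probability at least $1-5Je^{-L}$,*
$$R(0)\le e^L\quad\Longrightarrow\quad \frac m2\log R(\hat\beta)\le\imath(m,0)+8\eta m. \tag{2}$$

## 4. Analytical results

Let $0<\eta,\delta\le1/4$ and $\ell=\log\big(n(1+\mathrm{SNR})/\delta\big)$. Our first result is the replica formula for the information in $n$ samples.

**Theorem 2.** *For every prior, $n\ge C\ell^4/\eta^7$ implies*
$$\mathbb P\big(|\imath(n,0)-\Phi_n|\le\eta n\big)\ge1-\delta .$$

The second result identifies the optimal error.

**Theorem 3.** *For every prior, $n\ge C\ell^4/\eta^{14}$ implies the following.*

*a). Some estimator using at most $(1+\eta)n$ samples satisfies $\mathbb P\big(R(\hat\beta)\le(1+\eta)\tau_n^2\big)\ge1-\delta$.*

*b). Every estimator using at most $(1-\eta)n$ samples satisfies $\mathbb P\big(R(\hat\beta)\ge(1-\eta)\tau_n^2\big)\ge1-\delta$.*

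The estimator in a) is Algorithm 1, with the posterior after $n$ samples as its input prior.

**Remark 2.** Given $\beta$, the samples are independent of $\tau_n$. Hence Theorem 3 remains true with $\tau_n^2$ replaced by its conditional median given $\beta$, and $\delta$ replaced by $2\delta$. In this sense the optimal error is a deterministic function of the individual signal.

**Remark 3.** The usual replica formula has $\mathbb E\,\imath(0,s)$ in place of $\imath(0,s)$. That version is false for general priors. Let $\beta$ be $0$ with probability $1/2$, and otherwise uniform on $M$ orthonormal vectors. As $M\to\infty$, we have $\mathbb E\,\imath(0,s)\to s/4$, and the usual formula gives $\frac n2\log(1+\frac1{2\sigma^2})$. The mutual information is at most $\log2+\frac n4\log(1+\frac1{\sigma^2})$, which is smaller by order $n$.

**Remark 4.** Theorem 3 also determines minimax performance. Let $T\subset\mathbb R^p$ be bounded, and define $\ell$ using $\mathrm{SNR}=\sup_{b\in T}\|b\|^2/\sigma^2$. Let $e_m(\rho)=\inf_{\hat\beta}\sup_{\beta\in T}\mathbb P(R(\hat\beta)>\rho)$, where $\hat\beta$ uses at most $m$ samples. For $n\ge C\ell^4/\eta^{14}$,
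$$e_{(1+\eta)n}\big((1+\eta)\rho\big)-\delta\le\sup_\mu\mathbb P(\tau_n^2>\rho)\le e_{(1-\eta)n}\big((1-\eta)\rho\big)+\delta ,$$
where $\mu$ ranges over finitely supported priors on $T$. The right inequality follows from b). For the left one, apply a) with $(\eta/2,\delta/2)$ to all priors on a finite net of $T$, and use the minimax theorem for a finite parameter set. Then refine the net. This is valid because $\sqrt R$ is 1-Lipschitz in $\beta$ and the law of the samples is uniformly continuous in total variation.

### 4.1 Large sample behaviour

We evaluate the formula in two regimes. Here MMSE denotes $\min_{\hat\beta}\mathbb E\|\hat\beta-\beta\|^2$ with $n$ samples.

**Regime 1:-** Let $(\theta_j)$ be a real stationary ergodic sequence with $\mathbb E\theta_1^2<\infty$, and let $\beta=(\theta_1,\dots,\theta_p)/\sqrt p$. Keep $\sigma$ fixed and let $n/p\to\alpha\in(0,\infty)$. Let $\mathcal I(\gamma)$ be the mutual information rate between $(\theta_j)$ and $(\sqrt\gamma\,\theta_j+Z_j)$, where the $Z_j$ are i.i.d. standard Gaussian. Put $F_\alpha(\gamma)=\mathcal I(\gamma)+\frac\alpha2\psi(\gamma\sigma^2/\alpha)$.

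**Theorem 4.** *In Regime 1, $\mathbb E\,\imath(n,0)/p\to\min_\gamma F_\alpha(\gamma)$. If the minimizer $\gamma^*$ is unique, then $\mathrm{MMSE}\to\alpha/\gamma^*-\sigma^2$.*

This contains the known i.i.d. formula. It also covers all stationary ergodic Markov and hidden Markov priors, with no mixing condition.

**Regime 2:-** Let $\beta$ be uniform on the vectors with $k_0$ entries equal to $k_0^{-1/2}$ and the remaining entries zero. Let $k_0=o(p)$, and let $\sigma$ be bounded above. Put $H=\log\binom p{k_0}$ and $n^*=2H/\log(1+\sigma^{-2})$. Assume $\log^4(2+\sigma^{-2})=o(n^*)$.

**Theorem 5.** *In Regime 2, fix $\epsilon\in(0,1)$. Then $\mathrm{MMSE}\to1$ if $n\le(1-\epsilon)n^*$, and $\mathrm{MMSE}\to0$ if $n\ge(1+\epsilon)n^*$.*

Reeves et al. (2019) established this all-or-nothing transition for $k_0\le p^{1/2-c}$, with $c>0$ fixed and SNR large. Theorem 5 allows every sublinear sparsity level.

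## 5. Conclusions

This article showed that, for every prior, the optimal prediction error of Gaussian linear regression is determined to first order by a denoising problem. Three limitations remain. The guarantee is multiplicative in $R$, so it resolves $\|\hat\beta-\beta\|^2$ only down to order $\eta\sigma^2$. The sample size condition requires $\log\mathrm{SNR}$ to be small compared with $n^{1/4}$, and we have not optimized its exponents. Finally, Algorithm 1 draws from posteriors, so the results concern sample size rather than running time.

## 6. Supplementary Materials: Proofs of Lemma 1 and Theorems 1–5

We use the following consequence of Laurent & Massart (2000, Lemma 1). If $\chi\sim\chi^2_m$, $m\ge L/\eta^2$ and $\eta\le1$, then each of the inequalities
$$(1-2\eta)m\le\chi,\qquad \chi\le(1+4\eta)m \tag{3}$$
fails with probability at most $e^{-L}$. We also use Ville's inequality: a nonnegative supermartingale started at one ever exceeds $e^L$ with probability at most $e^{-L}$.

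### Appendix A: Proof of Lemma 1

Let $P_b$ be the law of the observations when $\beta=b$, and let $P_\mu=\int P_b\,\mu(db)$. Then $\imath=\log(dP_\beta/dP_\mu)$. Given $\beta$, the process $e^{-\imath}$ is a nonnegative martingale of mean one in either index. This proves a).

For any fixed law $Q$ of the observations, $\mathbb E[dQ/dP_\mu]\le1$. Hence, except with probability $e^{-L}$,
$$\imath\le\log(dP_\beta/dQ)+L. \tag{4}$$

For b), take $Q=P_c$. The logarithm in (4) equals $\frac h2\|\beta-c\|^2+(\beta-c)^TB_h$. By the Gaussian Chernoff bound, the last term exceeds $\frac{\eta h}2\|\beta-c\|^2+L/\eta$ with probability at most $e^{-L}$.

For c), stack the $m$ samples as $y=X\beta+w$. Let $Q$ keep the law of $X$ and draw $y\sim\mathcal N(Xc,\rho I_m)$. The logarithm in (4) equals
$$\frac m2\log\rho+\frac{\|y-Xc\|^2}{2\rho}-\frac{\|w\|^2}2 .$$
Given $\beta$, both $\|y-Xc\|^2/R(c)$ and $\|w\|^2$ are $\chi^2_m$. Now (3) and $L\le\eta m$ give c).

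For d), Itô's formula gives the classical identity (Duncan, 1970; Venkat & Weissman, 2012)
$$\imath(0,s)=M_s+\tfrac12\langle M\rangle_s,\qquad M_s=\int_0^s(\beta-D_u)^TdB_u,\qquad \langle M\rangle_s=\int_0^s\|\beta-D_u\|^2du. \tag{5}$$
Apply Ville's inequality to $\exp(-\eta M_s-\eta^2\langle M\rangle_s/2)$. ∎

### Appendix B: Proof of Theorem 1

**Statement of Theorem 1:-** The implication (2) holds with probability at least $1-5Je^{-L}$.

*Proof.* **Step 1: One block.** Fix $j$ and write block $j$ as $y=X\beta+w$. Let $\nu$ be the posterior given the earlier blocks. The information in this block is
$$I_j=\imath(jq,0)-\imath((j-1)q,0)=\log\frac{\phi(w)}{f},\qquad f=\int\phi(y-Xb)\,\nu(db).$$
Let $\mathcal H$ be generated by $\beta$, the earlier blocks and the earlier draws. Put
$$u=\beta-\pi_{j-1},\qquad \rho=\rho_{j-1}=1+\|u\|^2,\qquad \xi=Xu+w .$$
Given $\mathcal H$, we have $\xi\sim\mathcal N(0,\rho I_q)$. For $b\in\mathbb R^p$, define
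$$v=b-\pi_{j-1},\qquad\kappa=u^Tv/\rho,\qquad\omega^2=1+\|v\|^2-\kappa^2\rho\ge1 .$$
Then $y-Xb=\xi-Xv$. Given $(\mathcal H,\xi)$, the vector $Xv$ is $\mathcal N(\kappa\xi,(\omega^2-1)I_q)$. Therefore
$$K(b):=\mathbb E[\phi(y-Xb)\mid\mathcal H,\xi]=(2\pi\omega^2)^{-q/2}\exp\Big(-\frac{(1-\kappa)^2\|\xi\|^2}{2\omega^2}\Big).$$
The draw $b_j$ has law $\phi(y-Xb)\nu(db)/f$, so
$$\mathbb E\Big[\frac f{K(b_j)}\,\Big|\,\mathcal H,\xi\Big]=\int\frac{\mathbb E[\phi(y-Xb)\mid\mathcal H,\xi]}{K(b)}\,\nu(db)=1 .$$
Hence $f\le e^LK(b_j)$ except with probability $e^{-L}$.

Put $a=\|\xi\|/\sqrt{q\rho}$. By (3), except with probability $3e^{-L}$, we have $\|w\|^2\le(1+4\eta)q$ and $1-2\eta\le a^2\le2$. From now on $v,\kappa,\omega$ are evaluated at $b=b_j$. Since $L/q\le\eta$,
$$\frac{I_j}q\ge\log\omega+\frac{a^2\rho(1-\kappa)^2}{2\omega^2}-\frac12-3\eta. \tag{6}$$

**Step 2: The residual ratio.** We claim that (6) implies
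$$I_j/q\ge\tfrac12\log\rho_j-2\sqrt{\lambda_j}-5\eta. \tag{7}$$

**Case 1:-** $\lambda_j\le1$. The point $\pi_{j-1}+\frac{u^Tv}{1+\|v\|^2}\,v$ lies in $V_j$. Hence
$$\rho_j\le\rho-\frac{(u^Tv)^2}{1+\|v\|^2}=\frac{\rho\,\omega^2}{\omega^2+\kappa^2\rho}.$$
This gives $\kappa^2\rho/\omega^2\le e^{\lambda_j}-1\le2\lambda_j$. Put $\zeta=a\sqrt\rho/\omega$, so that $|\kappa\zeta|\le2\sqrt{\lambda_j}$. We have
$$\log\omega\ge\log(a\sqrt\rho)+1-\zeta,\qquad \tfrac12(\zeta-\kappa\zeta)^2\ge\zeta-\kappa\zeta-\tfrac12 .$$
Substituting in (6) gives $I_j/q\ge\log(a\sqrt\rho)-\kappa\zeta-3\eta$. Since $\log a\ge-2\eta$ and $\rho\ge\rho_j$, (7) follows.

**Case 2:-** $\lambda_j>1$. Put $A=\rho(1-\kappa)^2/\omega^2$. Expanding gives $\omega^2(1+A)=2+\|\beta-b_j\|^2\ge\rho_j$. Since $a^2\ge1/2$, (6) yields
$$I_j/q\ge\tfrac12\log\rho_j-\tfrac12\log(1+A)+\tfrac A4-\tfrac12-3\eta\ge\tfrac12\log\rho_j-1-3\eta .$$
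This also implies (7).

If $R(0)\le e^L$, then $\sum_j\lambda_j\le L$, and so $\sum_j\sqrt{\lambda_j}\le\sqrt{JL}\le\eta J$. Summing (7) gives
$$\imath(m,0)\ge\frac m2\log\rho_J-7\eta m. \tag{8}$$

**Step 3: Least squares.** Condition on $\beta$ and $V_J$. The last $m$ samples satisfy $y=X\pi_J+\xi$ with $\xi\sim\mathcal N(0,\rho_JI_m)$. Since $\beta-\pi_J\perp V_J$, the vector $\xi$ is independent of the restriction $G$ of $X$ to $V_J$.

In an orthonormal basis, $G$ is a standard Gaussian matrix with $m\ge J^2$ rows and at most $J$ columns. Except with probability $e^{-L}$, its smallest singular value is at least $\sqrt m-\sqrt J-\sqrt{2L}\ge\sqrt m/2$ (Davidson & Szarek, 2001). By (3), the projection of $\xi$ onto the range of $G$ has squared norm at most $2J\rho_J$, except with probability $e^{-L}$. Hence
$$R(\hat\beta)=\rho_J+\|\hat\beta-\pi_J\|^2\le\rho_J(1+8/q)\le\rho_Je^{2\eta}.$$
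Together with (8), this proves (2). The total failure probability is at most $(4J+2)e^{-L}$. ∎

### Appendix C: Proof of Theorem 2

**Statement of Theorem 2:-** If $n\ge C\ell^4/\eta^7$, then $|\imath(n,0)-\Phi_n|\le\eta n$ with probability at least $1-\delta$.

*Proof.* It suffices to obtain the bound $C\eta n$ and then rescale $\eta$. Set
$$L=10\ell,\qquad J=\lceil L/\eta^2\rceil,\qquad m=J^2,\qquad t_0=13mL/\eta^2 .$$
The hypothesis gives $t_0L\le\eta n$. Let $s_0=e^{-L}$ and $S=\{s_0e^{j\eta}:j=0,1,\dots\}\cap(0,2n]$.

Define $g_t(s)=\frac t2\psi(s/t)$. Then $\partial_tg_t(s)=\frac12\log(t/s)$. For $t\ge t_0$,
$$\frac m2\log\frac ts-\eta m\le g_t(s)-g_{t-m}(s)\le\frac m2\log\frac ts, \tag{9}$$
$$g_t(se^\eta)-g_t(s)=\tfrac12(se^\eta-s-\eta t). \tag{10}$$
We interpolate using
$$U_k(s)=\imath(k,s)+g_{n-k}(s),\qquad G_k=\min_{s\in S}U_k(s).$$

Below, Lemma 1 and Theorem 1 are applied a bounded number of times at each point $(k,s)$ with $k\le n$ and $s\in S\cup\{0\}$. For each fixed point, the centres used are as permitted by Remark 1. We work on the event that all these conclusions hold and that $R(0)\le e^L$. Since $|S|,J\le n$, this event fails with probability at most $(Cn^3+1+\mathrm{SNR})e^{-L}\le\delta$. On this event, the conclusions can be used at data dependent grid points.

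We first show that $|G_{k+m}-G_k|\le10\eta m$ whenever $t=n-k\ge t_0$. Write $I(s)=\imath(k+m,s)-\imath(k,s)$.

**Step 1: $G_{k+m}\le G_k+7\eta m$.** For $s\in S$, define an $\mathcal F_{k,s}$-measurable centre $c_s$ as follows. Put $c_{s_0}=0$. For $s>s_0$, let $c_s$ be the average of $\mathbb E[\beta\mid\mathcal F_{k,u}]$ over $u\in[se^{-\eta},s]$.

Let $s$ minimize $U_k$. We claim that $R(c_s)\le e^{4\eta}t/s$. For $s=s_0$, this follows from $R(0)\le e^L$. Otherwise put $s^-=se^{-\eta}$ and $h=s-s^-\ge s\eta e^{-\eta}$. Minimality and (10) give
$$\imath(k,s)-\imath(k,s^-)\le\tfrac12(\eta t-h).$$
Lemma 1d at $(k,s^-)$ and Jensen's inequality now give
$$(1-\eta)hR(c_s)\le\eta t+2L/\eta\le(1+\eta)\eta t,$$
which proves the claim.

Lemma 1c at $(k,s)$, with $\rho=e^{4\eta}t/s$, yields $I(s)\le\frac m2\log(t/s)+6\eta m$. By (9), $U_{k+m}(s)\le G_k+7\eta m$.

**Step 2: $G_{k+m}\ge G_k-10\eta m$.** Suppose that $U_{k+m}(s)<G_k-10\eta m$ for some $s\in S$. By (9),
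$$U_k(s)+I(s)-\frac m2\log\frac ts<G_k-10\eta m. \tag{11}$$
This has two consequences. First, $I(s)\ge-L$ and $\log(t/s)\le2L$, so
$$U_k(s)\le G_k+2mL. \tag{12}$$
Second, $U_k(s)\ge G_k$, so $I(s)<\frac m2\log(t/s)-10\eta m$. Theorem 1 at $(k,s)$ therefore gives an estimate $\hat\beta$, computed from $\mathcal F_{k+2m,s}$, with
$$R(\hat\beta)\le e^{-4\eta}t/s. \tag{13}$$

Since $R\ge1$, (13) forces $s<t$. Thus $s^+=se^\eta$ belongs to $S$. Put $h=s^+-s\le s\eta e^\eta$. We use three instances of Lemma 1:

- Part a) at $(k,s^+)$ gives $\imath(k,s^+)\le\imath(k+2m,s^+)+L$.
- Part b) at $(k+2m,s)$, with $c=\hat\beta$, gives $\imath(k+2m,s^+)\le\imath(k+2m,s)+(1+\eta)\frac h2(R(\hat\beta)-1)+2L/\eta$.
- Part c) at $(k,s)$, with $c=0$ and $\rho=e^L$, gives $\imath(k+2m,s)\le\imath(k,s)+3mL$.

Combining these with (10), (12) and $3L/\eta\le mL$ gives
$$U_k(s^+)\le G_k+6mL+\tfrac12\big[(1+\eta)hR(\hat\beta)-\eta t\big].$$
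By (13), $(1+\eta)hR(\hat\beta)\le\eta te^{-2\eta}\le\eta t(1-\eta)$. Hence
$$U_k(s^+)\le G_k+6mL-\eta^2t/2<G_k,$$
which contradicts the definition of $G_k$.

**Step 3: The initial value.** Clearly $\Phi_n\le G_0$. If $s_n\ge s_0$, let $s$ be the largest point of $S$ not exceeding $s_n$. Lemma 1a at $(0,s)$ gives $\imath(0,s)\le\imath(0,s_n)+L$. Also $g_n(s)\le g_n(s_n)+\eta n/2$, because either $s_n\le se^\eta$ or $n\le s\le s_n$.

If $s_n<s_0$, then $g_n(s_0)\le g_n(s_n)$ and $\imath(0,s_n)\ge-L$. Lemma 1b, with $c=0$ and its parameter $\eta$ set to one, gives $\imath(0,s_0)\le3L$. In both cases,
$$0\le G_0-\Phi_n\le\eta n/2+4L .$$

**Step 4: The final value.** Let $k$ be the first multiple of $m$ with $t=n-k<t_0$. Then $t\ge t_0-m$. Lemma 1a at $(k,0)$ gives $G_k\ge\imath(k,0)-L$. Lemma 1b at $(k,0)$, used as in Step 3, gives
$$G_k\le U_k(s_0)\le\imath(k,0)+3L+tL .$$
Lemma 1a and 1c at $(k,0)$, with $c=0$, give $-L\le\imath(n,0)-\imath(k,0)\le2tL$. Thus $|G_k-\imath(n,0)|\le Ct_0L\le C\eta n$.

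Steps 1 and 2 give $|G_k-G_0|\le10\eta n$. Together with Steps 3 and 4, this completes the proof. ∎

### Appendix D: Proof of Theorem 3

**Statement of Theorem 3:-** If $n\ge C\ell^4/\eta^{14}$, then, with confidence $1-\delta$, error $(1+\eta)\tau_n^2$ is achievable from $(1+\eta)n$ samples and error $(1-\eta)\tau_n^2$ is unavoidable from $(1-\eta)n$ samples.

*Proof.* Let $L=10\ell$ and work on the event $R(0)\le e^L$. Fix $k$ with $|k-n|\le\eta n$. Evaluating the potential for sample size $k$ at $s_n$ gives
$$\Phi_k\le\Phi_n+\frac12\int_n^k\log\frac u{s_n}\,du\le\Phi_n+\frac{k-n}2\log\tau_n^2+\eta^2n .$$
Apply Theorem 2 at sizes $k$ and $n$, with parameters $(\eta^2,\delta/4)$. Except with probability $\delta/2$,
$$\imath(k,0)-\imath(n,0)\le\frac{k-n}2\log\tau_n^2+4\eta^2n. \tag{14}$$

a). Let $m\in[\eta n/4,\eta n/2]$ be a multiple of $J=\lceil L/\eta^2\rceil$. The hypothesis ensures that such an $m$ exists and that $m\ge J^2$. Apply Theorem 1 at $(n,0)$, and (14) with $k=n+m$. The resulting estimator uses $n+2m\le(1+\eta)n$ samples and satisfies
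$$\log R(\hat\beta)\le\log\tau_n^2+48\eta .$$

b). Let $\Delta=\lfloor\eta n\rfloor$ and $k=n-\Delta$. The given estimator uses only the first $k$ samples. Apply Lemma 1c at $(k,0)$ for both centres $c\in\{\hat\beta,0\}$ and for every $\rho=e^{j\eta}$ with $0\le j\le\lceil L/\eta\rceil$. The better centre has error at most $\min(R(\hat\beta),e^L)$. Hence
$$\imath(n,0)-\imath(k,0)\le\frac\Delta2\log R(\hat\beta)+5\eta\Delta .$$
Combining this with (14) and $\Delta\ge\eta n/2$ gives $\log R(\hat\beta)\ge\log\tau_n^2-26\eta$.

In each part, the failure events other than (14) have total probability at most $(Cn+1+\mathrm{SNR})e^{-L}\le\delta/2$. Replacing $\eta$ by $\eta/100$ finishes the proof. ∎

### Appendix E: Proof of Theorem 4

**Statement of Theorem 4:-** In Regime 1, the mutual information per coordinate tends to $\min F_\alpha$. If the minimizer $\gamma^*$ is unique, the MMSE tends to $\alpha/\gamma^*-\sigma^2$.

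*Proof.* The sequence $\sqrt\gamma\,\theta_j+Z_j$ is stationary and ergodic, with a finite second moment and a finite differential entropy rate. For such a sequence, the normalized negative log density of the first $p$ terms converges almost surely to the entropy rate (Barron, 1985). It follows that $\imath(0,\gamma p)/p\to\mathcal I(\gamma)$ in probability for each $\gamma$. Taking expectations in (5) shows that $\mathcal I$ is Lipschitz.

For any finite grid $0=\gamma_0<\dots<\gamma_K$, Lemma 1a gives $\imath(0,\gamma p)/p\ge\mathcal I(\gamma_i)-o_P(1)$ simultaneously for all $\gamma\ge\gamma_i$. Also $\psi$ diverges at $0$ and at $\infty$. Taking the grid long and fine shows that, in probability,
$$\Phi_n/p\to\min F_\alpha,\qquad \mathrm{dist}(s_n/p,\arg\min F_\alpha)\to0 .$$

Theorem 2 now gives $\imath(n,0)/p\to\min F_\alpha$ in probability. Let $y$ be the vector of the $n$ responses. By Lemma 1a, and by (4) with $Q=P_0$,
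$$-u\le\imath(n,0)\le\|y\|^2/(2\sigma^2)+u$$
except with probability $2e^{-u}$. The variables $\|y\|^2/p$ are uniformly integrable, since $\|\beta\|^2$ converges in $L^1$ by the ergodic theorem. Hence the expectations converge.

For the MMSE, apply Theorem 3a at size $\lfloor n/(1+\eta)\rfloor$ and Theorem 3b at size $\lceil n/(1-\eta)\rceil$. All minimizers of $F_{\alpha/(1\pm\eta)}$ tend to $\gamma^*$ as $\eta\to0$. Letting $p\to\infty$ and then $\eta,\delta\to0$, part b) gives $\liminf\mathrm{MMSE}\ge\alpha/\gamma^*-\sigma^2$.

For the upper bound, project the estimator of part a) onto the ball of radius $1+(\mathbb E\theta_1^2)^{1/2}$. This ball contains $\beta$ with probability tending to one, and the projected squared error is uniformly integrable. The matching bound on $\limsup\mathrm{MMSE}$ follows. ∎

### Appendix F: Proof of Theorem 5

**Statement of Theorem 5:-** In Regime 2, the MMSE tends to one below $(1-\epsilon)n^*$ and to zero above $(1+\epsilon)n^*$.

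*Proof.* Fix $\gamma\in(0,1/2)$ and put $\bar s=2(1-\gamma)H$. We first show that $\mathbb E\|D_{\bar s}\|^2\to0$.

Generate the support by choosing $k_0$ disjoint random groups of $M=\lfloor p/k_0\rfloor$ coordinates, and then one coordinate from each group. Revealing the groups can only increase the second moment of the posterior mean. Once they are revealed, this second moment equals the expected posterior probability of the correct coordinate in one group. That probability is $e^{\imath'}/M$, where $\imath'$ is the information density of the group. Lemma 1b with $c=0$ gives
$$\imath'\le(1+o_P(1))\frac{\bar s}{2k_0}=(1-\gamma+o_P(1))\log M .$$
Since $M\to\infty$, the claim follows.

Doob's inequality now gives $\sup_{s\le\bar s}\|D_s\|=o_P(1)$. Use Lemma 1d for $s\le\bar s$ and Lemma 1a at $(0,\bar s)$ for larger $s$. With $a=1-2\gamma$, we obtain
$$\imath(0,s)\ge a\min(s/2,H)-O_P(1)\quad\text{for all }s .$$

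Take $n=\lfloor(1\pm\epsilon/2)n^*\rfloor$, and let $\gamma\to0$ so slowly that the last term is $o_P(n)$. Note that $n=O(H)$, since $\sigma$ is bounded. We use the identity
$$\frac{as}2+\frac n2\psi\Big(\frac{s\sigma^2}n\Big)=\frac n2\log\Big(1+\frac a{\sigma^2}\Big)+\frac n2\psi\Big(\frac{s(\sigma^2+a)}n\Big).$$
At $s=s_n$, it gives
$$\Phi_n\ge\min\Big\{\frac{nH}{n^*}+\frac n2\psi\Big(\frac{\sigma^2+a}{\tau_n^2}\Big),\ aH+\frac n2\psi\Big(\frac{\sigma^2}{\tau_n^2}\Big)\Big\}-o_P(n). \tag{15}$$
Conversely, Lemma 1b with $c=0$ and $h=n/(1+\sigma^2)$ gives $\Phi_n\le nH/n^*+o_P(n)$. The bound $\imath\le H$, used at $s=n/\sigma^2$, gives $\Phi_n\le H$.

**Case 1:-** $n/n^*\to1-\epsilon/2$. With probability tending to one, the minimum in (15) is attained by its first term. Hence $\psi((\sigma^2+a)/\tau_n^2)=o_P(1)$, and $\tau_n^2-\sigma^2\to1$ in probability.

**Case 2:-** $n/n^*\to1+\epsilon/2$. Now the minimum is attained by the second term, so $\psi(\sigma^2/\tau_n^2)=o_P(\log(1+\sigma^{-2}))$. For fixed $u>0$ and bounded $\sigma$, the ratio $\psi(\sigma^2/(\sigma^2+u))/\log(1+\sigma^{-2})$ is bounded away from zero. Hence $\tau_n^2\le\sigma^2+o_P(1)$.

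Since $\ell^4=o(n)$ for fixed $\delta$, Theorem 3 applies with $\eta,\delta\to0$ slowly. Part b) and Case 1 give $\mathrm{MMSE}\to1$. Part a) and Case 2, after projecting the estimator onto the unit ball, give $\mathrm{MMSE}\to0$. ∎
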